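\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[sort&compress,comma,square,numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary]{corollary}
\newtheorem{definition}{Definition}

\newcommand{\sct}[1]{\text{\normalfont\textsc{#1}}}
\newcommand{\Dcov}{\sct{Dcov}}
\newcommand{\Dcor}{\sct{Dcor}}
\newcommand{\Hsic}{\sct{Hsic}}
\newcommand{\Hsicr}{\sct{HsiCor}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf A Short Proof of the Equivalence of\\ Distance and Kernel Tests}
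\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance covariance and the Hilbert-Schmidt independence criterion are two standard statistics for detecting dependence. Shen and Vogelstein showed that, under their bijection between metrics and kernels, the biased versions coincide, the unbiased versions differ by a permutation-invariant term of order $n^{-2}$, and the permutation p-values agree. We give a shorter proof that handles both versions at once. Each statistic is an ordinary covariance plus a product of two means. The bijection preserves the covariance, and each mean depends only on the matrix entries that the statistic omits. The proof expands no matrix products, uses no outside lemma, and gives the remainder exactly.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Distance covariance \citep{SRB2007,SR2014,Lyons2013} measures dependence through pairwise distances, and the Hilbert-Schmidt independence criterion \citep{Gretton2005,Song2012} measures it through pairwise kernel values. Both take independent draws $(x_1,y_1),\ldots,(x_n,y_n)$ from a distribution $F_{XY}$ and decide between
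\begin{align*}
H_0: F_{XY}=F_XF_Y \qquad\text{and}\qquad H_A: F_{XY}\neq F_XF_Y.
\end{align*}

The two population quantities were identified in \cite{Sejdinovic2013}, and a regression view of both appears in \cite{EG2022}. For sample data, Shen and Vogelstein \cite{SV} turned a metric into a kernel by subtracting it from its largest observed value. Their main result, Theorem~3 of \cite{SV}, says that the two resulting permutation tests are the same. Their proof is elementary and consists of three matrix calculations, one for the biased statistic and two for the unbiased one. A fourth calculation, left to the reader, is needed to bound the remainder.

In this paper we prove the theorem by computing a single mean. Regard a centered matrix as a random variable by reading it at a random pair of indices, and apply $E[UV]=\Cov(U,V)+E[U]E[V]$. The bijection replaces each variable by a constant minus itself, so only the means matter. One formula for the mean then gives the biased identity, the exact unbiased remainder, and its invariance under permutation, in both directions of the bijection.

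The ingredients have precedents. Correlating two matrices over pairs of indices goes back to Daniels \cite{Daniels1944} and Mantel \cite{Mantel1967}, and is used for distance correlation in \cite{SPV2020,Zhang2026}. That the centered distances and centered kernel values add up to a constant is shown in \cite{SV}. For distance matrices, the vanishing of our mean follows from the zero row sums of Sz\'ekely and Rizzo \cite[Lemma~1(i)]{SR2014}, which Zhang \cite[Section~2]{Zhang2026} explains by a least-squares projection. Those two results assume a zero diagonal, which the induced kernel does not have. Our step is to compute the mean for an arbitrary diagonal and to observe that no other calculation is needed. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works two small examples, and the appendix holds the proofs.

\section{Background}
\label{sec:review}

\subsection*{The Biased and Unbiased Statistics}

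For a symmetric $n\times n$ matrix $\bM$, write $\bM_{i\cdot}$ for the sum of row $i$ and $\bM_{\cdot\cdot}$ for the sum of all entries, diagonal included. Both sample statistics center two matrices and average the products of their entries over a set $\Omega$ of ordered pairs of indices:
\begin{align}
\label{eq:stat}
\bM^{\circ}_{ij}=\bM_{ij}-\alpha(\bM_{i\cdot}+\bM_{j\cdot})+\beta\,\bM_{\cdot\cdot},
\qquad
S(\bM,\bN)=\frac{w}{|\Omega|}\sum_{(i,j)\in\Omega}\bM^{\circ}_{ij}\bN^{\circ}_{ij}.
\end{align}
The parameters are as follows, with $n\geq4$ in the unbiased case.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & $\Omega$ & $|\Omega|$ & $\alpha$ & $\beta$ & $w$\\
\hline
biased & all pairs & $n^2$ & $\frac1n$ & $\frac1{n^2}$ & $1$\\
\hline
unbiased & pairs with $i\neq j$ & $n(n-1)$ & $\frac1{n-2}$ & $\frac1{(n-1)(n-2)}$ & $\frac{n-1}{n-3}$\\
\hline
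\end{tabular}
\end{center}
These are the definitions in \cite[Section~2]{SV}, with each trace written as a sum. The first row is double centering with the factor $1/n^2$. The second uses the centering formula of \cite{SR2014} with the factor $1/(n(n-3))$.

Let $\bD^{\bX},\bD^{\bY}$ be the distance matrices and $\bK^{\bX},\bK^{\bY}$ the kernel matrices of the samples $\bX=(x_1,\ldots,x_n)$ and $\bY=(y_1,\ldots,y_n)$. The biased and unbiased values of $S(\bD^{\bX},\bD^{\bY})$ are denoted $\Dcov_n^b(\bX,\bY)$ and $\Dcov_n(\bX,\bY)$. Those of $S(\bK^{\bX},\bK^{\bY})$ are denoted $\Hsic_n^b(\bX,\bY)$ and $\Hsic_n(\bX,\bY)$. The correlations $\Dcor$ and $\Hsicr$ are the corresponding ratios $S(\bM,\bN)/\sqrt{S(\bM,\bM)S(\bN,\bN)}$.

A permutation test recomputes the statistic after reordering $\bY$, and obtains its p-value by comparing the recomputed values with the observed one. As in \cite{SV}, two tests being compared use the same list of permutations.

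\subsection*{The Bijection between Metrics and Kernels}

Metrics and kernels are symmetric and, following \cite{SV}, take values in $[0,\infty)$.

\begin{definition}[Shen and Vogelstein]
\label{def:bij}
On the sample $\bX$, a metric $d$ induces the kernel $a-d$, where $a=\max_{s,t}d(x_s,x_t)$. In the other direction, a kernel $k$ induces the metric $a-k$, where $a=\max_{s,t}k(x_s,x_t)$. On the sample $\bY$ the corresponding maximum is called $b$.
\end{definition}

In either direction, with $\bJ$ the all-ones matrix,
\begin{align}
\label{eq:sum}
\bD^{\bX}+\bK^{\bX}=a\bJ,\qquad \bD^{\bY}+\bK^{\bY}=b\bJ.
\end{align}
We do not assume that the induced kernel is positive definite, or that the induced metric satisfies the metric axioms.

\section{Main Results}
\label{sec:main}

\subsection{The Equivalence of the Sample Tests}

The following is Theorem~3 of \cite{SV}, stated for both directions of the bijection and with the remainder made explicit.

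\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Let the metric and the kernel be related by either direction of Definition~\ref{def:bij}. For every sample $(\bX,\bY)$,
\begin{align*}
\Hsic_n^b(\bX,\bY)&=\Dcov_n^b(\bX,\bY),\\
\Hsic_n(\bX,\bY)&=\Dcov_n(\bX,\bY)+R_n,
\qquad
R_n=\frac{\tr\bK^{\bX}\tr\bK^{\bY}-\tr\bD^{\bX}\tr\bD^{\bY}}{n^2(n-1)(n-3)}.
\end{align*}
The remainder is unchanged when $\bY$ is permuted, and
\begin{align*}
|R_n|\leq\frac{ab}{(n-1)(n-3)}.
\end{align*}
When the kernel is induced by a metric, $R_n$ equals this bound. The distance test and the kernel test have the same permutation p-value, in the biased case and in the unbiased case.
\end{restatable}

The proof in \cite{SV} rescales to $a=b=1$, so the $O(1/n^2)$ stated there is in units of $ab$. Our bound is at most $16ab/(3n^2)$ for all $n\geq4$, and the case of equality shows that the factor $ab$ cannot be removed.

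To see what the new argument saves, recall the four calculations of the earlier one. It expands the biased trace. It evaluates the centered kernel matrix entry by entry. It expands the unbiased trace, which leaves two cross terms and a quadratic term. Finally these terms must be bounded, and this requires a cancellation such as \cite[Lemma~1(i)]{SR2014}, because bounding the entries one at a time gives only $O(1/n)$ for the cross terms. In our proof the shift between the centered matrices is never evaluated and no cross terms arise. The only calculation is the mean in Equation~\ref{eq:mean}, which serves for distances and kernels and for both statistics.

The theorem also shows that the remainder comes entirely from the diagonal. We have followed \cite{SV} in keeping the kernel diagonal in the row sums of $\Hsic_n$ and still calling it unbiased. The estimator of \cite{Song2012} deletes that diagonal first. For a kernel induced by a metric it then equals $\Dcov_n$ exactly, as is known from the invariance of the centering under off-diagonal shifts \citep{SR2014,Zhang2026}.

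\subsection{Correlations and Population Limits}

The exact remainder makes two companion statements of \cite{SV} easy to check. Neither is used in the proof of Theorem~\ref{thm:main}. In both, the kernel is induced by a metric $d$.

\begin{restatable}{corollary}{corrcor}
\label{cor:cor}
The biased correlations are equal whenever they are defined. If $\Dcov_n(\bX,\bX)$ and $\Dcov_n(\bY,\bY)$ are positive, put
\begin{align*}
u=\frac{a^2}{(n-1)(n-3)\Dcov_n(\bX,\bX)},\qquad
v=\frac{b^2}{(n-1)(n-3)\Dcov_n(\bY,\bY)}.
\end{align*}
Then
\begin{align*}
\Hsicr_n(\bX,\bY)=\frac{\Dcor_n(\bX,\bY)+\sqrt{uv}}{\sqrt{(1+u)(1+v)}}.
\end{align*}
The two unbiased correlations have the same permutation p-value and differ by at most $u+v$.
\end{restatable}

The difference is thus $O(1/n^2)$ when the distance variances, in units of $a^2$ and $b^2$, stay away from zero. Next we let $n$ grow, so that $a$ and $b$ may be unbounded. This is the setting of \cite[Theorem~4]{SV}.

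\begin{restatable}{corollary}{popcor}
\label{cor:pop}
Let the pairs $(x_i,y_i)$ be independent draws from $F_{XY}$, and suppose that $d(x_1,x_2)$ and $d(y_1,y_2)$ have finite means. Then $R_n\to0$ almost surely. Hence whenever $\Dcov_n(\bX,\bY)$ converges to the population distance covariance, almost surely or in probability, so does $\Hsic_n(\bX,\bY)$.
\end{restatable}

\section{Examples}
\label{sec:examples}

\subsection{A Check on Four Points}

Take $\bX=(0,0,1,1)$ with the usual distance on the line, and let $\bY$ be a permutation of $\bX$. Then $a=b=1$, and Theorem~\ref{thm:main} gives $R_4=1/3$. Every row of every distance or kernel matrix sums to $2$. Biased centering therefore subtracts $1/2$ from each entry, and unbiased centering subtracts $2/3$. Table~\ref{table1} lists the resulting statistics.

The unbiased covariances differ by $1/3$ in both rows. The unbiased correlations differ by $0$ in one row and by $1/2$ in the other. So the invariance of the remainder does not carry over to correlations, and the affine relation in Corollary~\ref{cor:cor} takes its place.

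\begin{table}[htbp]
\centering
\caption{Exact values of the statistics for $\bX=(0,0,1,1)$.}
\label{table1}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c||c|c||c|c|}
\hline
$\bY$ & $\Dcov_4^b$ & $\Hsic_4^b$ & $\Dcov_4$ & $\Hsic_4$ & $\Dcor_4$ & $\Hsicr_4$\\
\hline
$(0,0,1,1)$ & $1/4$ & $1/4$ & $2/3$ & $1$ & $1$ & $1$\\
\hline
$(0,1,0,1)$ & $0$ & $0$ & $-1/3$ & $0$ & $-1/2$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{An Indefinite Induced Kernel}

It matters that the proof does not use positive definiteness. Take the points $0,e_1,\ldots,e_5$ in $\mathbb{R}^5$ with the taxicab metric. On these points it equals the squared Euclidean distance, so it is of negative type. Here $a=2$, and the induced kernel is $2$ on the diagonal, $1$ between $0$ and each $e_i$, and $0$ elsewhere. Its quadratic form at $(2,-1,-1,-1,-1,-1)$ equals $8+10-20=-2$. Negative type therefore does not make the induced kernel positive definite, contrary to property~4 of \cite[Theorem~2]{SV}. The testing equivalence holds regardless.

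\clearpage
\appendix
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}
\label{sec:proofs}

\mainthm*
\begin{proof}
Fix the data and draw $(i,j)$ uniformly from $\Omega$. Equation~\ref{eq:stat} becomes
\begin{align}
\label{eq:split}
S(\bM,\bN)=w\Cov(\bM^{\circ}_{ij},\bN^{\circ}_{ij})+w\,E[\bM^{\circ}_{ij}]\,E[\bN^{\circ}_{ij}].
\end{align}
Centering is linear, and $\bJ^{\circ}_{ij}$ does not depend on $(i,j)\in\Omega$. By Equation~\ref{eq:sum}, passing from distances to kernels therefore replaces each of the two random variables by a constant minus itself. Their covariance does not change.

It remains to find the means. Each of $i$ and $j$ is uniform on $\{1,\ldots,n\}$, so $E[\bM_{i\cdot}]=E[\bM_{j\cdot}]=\bM_{\cdot\cdot}/n$. Both sets of parameters satisfy $2\alpha/n-\beta=1/|\Omega|$; in the unbiased case this is the identity $2(n-1)-n=n-2$. Hence
\begin{align}
\label{eq:mean}
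E[\bM^{\circ}_{ij}]=E[\bM_{ij}]-\frac{\bM_{\cdot\cdot}}{|\Omega|}=-\frac{1}{|\Omega|}\sum_{(s,t)\notin\Omega}\bM_{st}.
\end{align}
In the biased case the last sum is empty, so the two statistics are equal. In the unbiased case it is $\tr\bM$, so the last term of Equation~\ref{eq:split} is $\tr\bM\tr\bN/(n^2(n-1)(n-3))$. This is the formula for $R_n$.

The four matrices are non-negative, so by Equation~\ref{eq:sum} both products of traces lie in $[0,n^2ab]$, which gives the bound. A given metric vanishes on the diagonal, and the two products are then $n^2ab$ and $0$. Finally, permuting $\bY$ changes neither $b$ nor any trace. The observed statistic and all permuted statistics are thus shifted by the same number, $0$ or $R_n$. Every comparison between them, ties included, is preserved, and so is the p-value.
\end{proof}

\corrcor*
\begin{proof}
Apply Theorem~\ref{thm:main} to $(\bX,\bY)$, $(\bX,\bX)$ and $(\bY,\bY)$. In the biased case nothing changes. In the unbiased case the two variances are multiplied by $1+u$ and $1+v$, while the covariance increases by $\sqrt{uv\,\Dcov_n(\bX,\bX)\Dcov_n(\bY,\bY)}$. This gives the formula. It is strictly increasing in $\Dcor_n$, and permuting $\bY$ does not change $u$ or $v$, so the p-values agree.

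For the bound, let $c=\sqrt{(1+u)(1+v)}$, so that $1\leq c\leq1+(u+v)/2$. Since $|\Dcor_n|\leq1$ by the Cauchy-Schwarz inequality,
\[
|\Hsicr_n-\Dcor_n|=\frac{|\sqrt{uv}-(c-1)\Dcor_n|}{c}\leq\sqrt{uv}+c-1\leq u+v. \qedhere
\]
\end{proof}

\popcor*
\begin{proof}
By Fubini's theorem there is a point $z$ with $E[d(x_1,z)]<\infty$. For every $\epsilon>0$,
\[
\sum_{m\geq1}P\big(d(x_m,z)>\epsilon m\big)\leq E[d(x_1,z)]/\epsilon<\infty,
\]
so $d(x_m,z)/m\to0$ almost surely by the Borel-Cantelli lemma. The triangle inequality then gives $a\leq2\max_{m\leq n}d(x_m,z)=o(n)$ almost surely. In the same way $b=o(n)$, and so $R_n=ab/((n-1)(n-3))\to0$.
\end{proof}

\end{document}
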